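# The scheduling and reversal polyhedra of dynamic resource allocation: A short proof of integrality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer optimization; Resource allocation; Scheduling; Integral polyhedra

## Abstract

This paper revisits the four polyhedral theorems that Bertsimas, Gupta and Lulli (2014) state for their binary model of dynamic resource allocation. We (a) prove that their scheduling polyhedron is integral, in full generality, by squaring the coordinates of a vertex; (b) prove the same for their reversal polyhedron, by the same argument after one substitution; and (c) show that their theorems on antichain and island inequalities are false as printed. We prove corrected versions of these two theorems for one optional request on a layered digraph, with no capacities, maximum lags or unusable start times. The island result also requires the time of the inequality to be interior to the time windows.

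## 1. Introduction

A time-indexed scheduling model is most useful when its linear relaxation is close to the hull of its integer points. Bertsimas, Gupta and Lulli (2014), henceforth BGL, propose such a model for allocating resources to requests over time. Its variables record whether a request has started on a resource *by* a given time. BGL support the model with four polyhedral theorems, whose proofs are deferred to an online supplement. Two questions arise:

(a) How little is needed to prove these theorems?

(b) Do they hold in the generality in which they are stated?

BGL do not designate a main theorem. We take it to be their Theorem 1, which concerns the scheduling constraints on which the rest of the model is built. So that nothing depends on this choice, we treat all four theorems and keep their numbering.

1. **Scheduling (Theorem 1).** The scheduling polyhedron is integral. We prove this at full strength from the definition of a vertex and the identity
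$$x=\tfrac12\,x^2+\tfrac12\,\bigl(1-(1-x)^2\bigr).$$
The proof has no determinant, rounding scheme, small parameter or case distinction, and it cites no result.

2. **Alternative resources (Theorems 2 and 3).** These cannot be proved as printed, and we give a counterexample to each. Our replacements are narrower. They concern the uncapacitated polytope of one optional request defined in Section 2.3, and the island result needs an interior time. In that setting, the codimension of an island face is the number of connected components of the island. This can be smaller than the cover number proposed by BGL.

3. **Fairness (Theorem 4).** The reversal polyhedron of two requests at one resource is integral. One substitution lets us repeat the proof of Theorem 1, again at full strength.

### 1.1. Literature review

The two integrality statements are known, and our contribution to them is only the proof. We have not seen BGL's supplement. We therefore compare with the shortest standard arguments known to us, and our counterexamples address the statements in the published article.

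- **Scheduling.** Möhring, Schulz, Stork and Uetz (2001) survey the often rediscovered results on scheduling with time lags and start-time costs. Theorem 1 is essentially the description of the vertices of an order polytope (Stanley, 1986). A version for monotone functions goes back to Choquet (1954); see Yang and Yang (2025). There are three standard proofs: total unimodularity (Hoffman & Kruskal, 1956), rounding at a common random threshold (in the manner of Bertsimas, Teo, & Vohra, 1999), and a small perturbation of the fractional coordinates. Remark 1 compares them with ours.

- **Squaring.** The identity above is borrowed from operator algebras. There it is a standard way to show that the extreme points of the positive part of the unit ball are projections, a result of Kadison (1951). We know of no earlier application to the present polyhedra, although so short an argument may be folklore.

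- **Alternative resources.** BGL's inequalities generalize those of Bertsimas, Lulli and Odoni (2011). Our analysis uses the hull of the vertex-incidence vectors of paths in an acyclic digraph. Such polytopes are studied by Vande Vate (1989) and Odagiri (2021), and the latter uses linear functionals similar to those in our Appendix A. Connectivity as a facet criterion is familiar from Balas and Pulleyblank (1983).

- **Fairness.** The reversal model comes from Bertsimas and Gupta (2011). Passing to partial sums to obtain difference constraints, as we do for Theorem 4, is a standard device for hypersimplices and alcoved polytopes (Lam & Postnikov, 2007).

### 1.2. Structure of the paper

Section 2 recalls the parts of the model that we need. Section 3 gives the theorems and counterexamples, and Section 4 concludes. Appendix A proves the corrected island theorem. The proofs of Theorems 1 and 4 are independent of all the material on alternative resources.

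### 1.3. Notation and preliminaries

A *vertex* of a polytope is a point of it that is not the midpoint of two distinct points of it. A polytope is *integral* if all its vertices are integer vectors. A *facet* is a face of codimension one. We write $\{x\}=x-\lfloor x\rfloor$ for the fractional part of a real number $x$.

## 2. The model

### 2.1. Data

Request $i$ may start on resource $r$ at any time in a finite window of consecutive integers $T^i_r=\{\underline T^i_r,\dots,\overline T^i_r\}$. For $t\in T^i_r$, the variable $w^i_{r,t}$ indicates that it has started by time $t$. We drop the superscript when only one request is involved. A request is *optional* if it may be rejected.

We write $P_{\mathrm{DRA}}$ for the hull of the binary solutions of BGL's scheduling, capacity, routing, overtaking and reversal constraints. It is needed only to quote their Theorems 2 and 3 and to give the counterexamples.

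### 2.2. Scheduling constraints

The *scheduling polyhedron* $P(i)$ consists of the vectors $\mathbf w$ with coordinates in $[0,1]$ that satisfy

$$w_{r,t}\le w_{r,t+1}, \tag{1}$$

$$w_{r',t}\le w_{r,t-u}\quad\text{if $r'$ must start at least $u$ periods after $r$}, \tag{2}$$

$$w_{r,t-v}\le w_{r',t}\quad\text{if $r'$ must start at most $v$ periods after $r$}. \tag{3}$$

Each constraint is imposed at the times for which both of its variables exist. These are BGL's Constraints (1b)–(1d). We assume nothing about the windows or the lags.

### 2.3. Constraints for alternative resources

The alternatives open to one request form a digraph $G$ whose vertices are resources, or copies of resources. It has layers $V_0=\{o\},V_1,\dots,V_L=\{d\}$, and each arc leads from one layer to the next. Vertex $r$ has a window $T_r$ and an integer duration $l_r$.

A *schedule* is a path $r_0,\dots,r_L$ from $o$ to $d$, together with start times $t_k\in T_{r_k}$ such that $t_{k+1}\ge t_k+l_{r_k}$. Its vector has $w_{r_k,t}=1$ for $t\ge t_k$ and is zero elsewhere. The *routing polytope* $Q$ is the convex hull of these vectors and the origin, which represents rejection. Thus $Q$ involves no capacities, maximum lags or fairness variables.

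Whenever we discuss $Q$, we assume that the windows are nonempty and *trimmed*: for every $r$ and every $t\in T_r$, some schedule starts $r$ at time $t$.

An *antichain* is a set $A$ of vertices no two of which lie on a common directed path. Its inequality is

$$\sum_{r\in A}w_{r,\overline T_r}\le 1. \tag{4}$$

An *island* is a pair of nonempty sets $B\subseteq V_k$ and $B'\subseteq V_{k+1}$ such that an arc has its tail in $B$ exactly when it has its head in $B'$. Its inequality at time $t$ is

$$\sum_{r'\in B'}w_{r',t}\le\sum_{r\in B}w_{r,t-l_r}. \tag{5}$$

We use (5) only at times for which all its variables exist.

The *cover number* $\zeta$ is the least size of a subset of $B'$ that contains a successor of every vertex of $B$. Let $c$ be the number of connected components of the island, viewed as an undirected bipartite graph. With trimmed windows, every component contains an arc. A cover must then meet every component, so $c\le\zeta$.

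### 2.4. Fairness constraints

Fix two requests $i,i'$ and a resource $r$. Write $a_t=w^i_{r,t}$ and $b_t=w^{i'}_{r,t}$, and let $s$ indicate a reversal of their order. The *reversal polyhedron* $P_{\mathrm{rev}}(i,i',r)$ consists of the vectors $(\mathbf a,\mathbf b,s)$ with coordinates in $[0,1]$ that satisfy

$$b_t\le a_t+s,\qquad a_t\le b_t+1-s\qquad\forall t\in T^i_r\cap T^{i'}_r. \tag{6}$$

These are BGL's Constraints (5a) and (5b).

## 3. The polyhedral structure

### 3.1. Strength of the scheduling constraints

**Theorem 1** (BGL). *Every vertex of $P(i)$ is a 0–1 vector.*

**Proof.** Let $\mathbf w$ be a vertex. The functions $x^2$ and $1-(1-x)^2$ are increasing maps of $[0,1]$ to itself, and each of (1)–(3) says that one coordinate is at most another. Applying either function to every coordinate of $\mathbf w$ therefore gives a point of $P(i)$. The midpoint of these two points is $\mathbf w$, so both equal $\mathbf w$. Hence every coordinate satisfies $x^2=x$. ∎

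**Remark 1.** The standard proofs are already short, so the saving is modest. Each of them, however, contains steps that are absent above.

- The unimodularity proof needs an induction on subdeterminants, the description of vertices as basic solutions, and Cramer's rule.
- The rounding proof constructs a 0–1 point for every threshold, checks its feasibility, and recovers $\mathbf w$ by integration or by a sorted telescoping sum. In return it gives an explicit decomposition into integer points, which ours does not.
- The perturbation proof, the closest to ours, moves the fractional coordinates by $\pm\varepsilon$. It separates fractional from integer coordinates and tight from slack constraints, and then chooses $\varepsilon$ small enough.

Our two points are obtained by moving each coordinate $x$ by $\pm x(1-x)$. This one formula is feasible at every point of every instance, so nothing has to be classified or chosen.

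### 3.2. Strength of the alternative resource constraints

BGL's Theorem 2 asserts that (4) defines a facet of $P_{\mathrm{DRA}}$ for every antichain of an optional request. Their Theorem 3 asserts that (5) defines a face of dimension $\dim P_{\mathrm{DRA}}-\zeta$. Both statements fail even when each request has only one route.

**Example 3.1.** Two optional requests each need one unit of a single resource $r$ for one period, with window $\{0\}$. The capacity is one, and no order between the requests is prescribed. Put $x=w^1_{r,0}$ and $x'=w^2_{r,0}$. The feasible values of $(x,x')$ are $(0,0)$, $(1,0)$ and $(0,1)$. In each case, BGL's overtaking and reversal constraints for a pair $(i,i')$ are met by giving its fairness variables the value $w^{i'}_{r,0}$.

For the first request, the antichain $\{r\}$ gives the inequality $x\le1$. The face $x=1$ is strictly contained in the proper face $x'=0$. It is therefore not a facet.

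**Example 3.2.** One optional request has the single route $o\to d$, with minimum lag $l_o=1$, windows $T_o=\{0\}$ and $T_d=\{1,2,3\}$, and ample capacity. The feasible vectors $(w_{o,0},w_{d,1},w_{d,2},w_{d,3})$ are
$$(0,0,0,0),\quad(1,1,1,1),\quad(1,0,1,1),\quad(1,0,0,1),$$
so $P_{\mathrm{DRA}}$ is a tetrahedron. The island $(\{o\},\{d\})$ has $\zeta=1$. Its inequality $w_{d,1}\le w_{o,0}$ is tight only at the first two vectors, so its face has codimension two. Thus $\dim P_{\mathrm{DRA}}-\zeta$ is not even a lower bound on the dimension of the face.

For the routing polytope, the following statements hold instead.

**Theorem 2** (corrected). *Let $Q$ be the routing polytope of Section 2.3 and let $A$ be an antichain. Then (4) defines a facet of $Q$ if and only if every schedule visits $A$.*

**Proof.** All schedule vectors lie in the hyperplane $w_{d,\overline T_d}=1$, which misses the origin. So $Q$ is a pyramid, and the hull of the schedule vectors is a facet. The face defined by (4) is the hull of the vectors of those schedules that visit $A$. It lies in that facet, and so it is a facet exactly when it contains every schedule vector. ∎

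**Remark 2.** Maximality of $A$ is not sufficient. The first digraph in BGL's Example 2.1 has the routes $(1,2,6,7)$, $(1,3,5,7)$, $(1,3,6,7)$ and $(1,4,5,7)$. The antichain $\{2,5\}$ is maximal, but the third route avoids it.

Call a time $t$ *interior* for the island $(B,B')$ if

$$t-l_r,\ t+1-l_r\in T_r\quad\forall r\in B,\qquad\qquad t,\ t+1\in T_{r'}\quad\forall r'\in B'. \tag{7}$$

**Theorem 3** (corrected). *Let $Q$ be the routing polytope of Section 2.3, with trimmed windows. If an island has $c$ connected components and $t$ is interior for it, then (5) defines a face of $Q$ of dimension $\dim Q-c$.*

**Proof.** See Appendix A.

**Remark 3.** Since $c\le\zeta$, BGL's value is a lower bound under these hypotheses. It need not be attained. Take $L=3$ and let $V_1$ and $V_2$ have three vertices each, joined in a 6-cycle. Include all arcs from $o$ to $V_1$ and from $V_2$ to $d$. Give each vertex of $V_k$ duration $1$ and window $\{k,k+1\}$. The island $(V_1,V_2)$ has $\zeta=2$ and $c=1$, and $t=2$ is interior. Its inequality therefore defines a facet.

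### 3.3. Strength of the fairness constraints

**Theorem 4** (BGL). *Every vertex of $P_{\mathrm{rev}}(i,i',r)$ is a 0–1 vector.*

**Proof.** Replace $a_t$ by $y_t=a_t+s$. This invertible linear substitution maps vertices to vertices. The bounds and (6) become

$$0\le s\le1,\qquad 0\le b_t\le 1,\qquad s\le y_t\le s+1,\qquad b_t\le y_t\le b_t+1. \tag{8}$$

Extend the two functions in the proof of Theorem 1 to the real line by
$$\varphi_\pm(x)=x\pm\{x\}\bigl(1-\{x\}\bigr).$$
Both are increasing, fix the integers and satisfy $\varphi_\pm(x+1)=\varphi_\pm(x)+1$. Applying either to every coordinate therefore preserves (8). A vertex is the midpoint of its two images, so it equals both. Hence $s$, $b_t$ and $y_t$ have fractional part zero, and $a_t=y_t-s$ is an integer too. ∎

**Remark 4.** The same proof shows that the system formed by $P(i)$, $P(i')$ and the reversal constraints at one resource is integral. Add $s$ to *every* variable of request $i$. Constraints (1)–(3) keep their form, so $\varphi_\pm$ preserve them as well.

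## 4. Conclusions

BGL's two integrality theorems follow, at full strength, from one observation: the identity map is the average of two increasing maps that preserve the constraints and fix only the integers. Their two theorems on faces need hypotheses that are not printed. For the uncapacitated routing polytope of one optional request with trimmed windows, we have determined which antichain inequalities define facets, and the dimension of every island face at an interior time. We do not determine these faces for the complete model.

## Appendix A. Proof of Theorem 3

We first compute a dimension by the usual method of vertex potentials. Let $H$ be a digraph whose vertex set $U$ is partitioned into layers $U_0,\dots,U_L$, with every arc leading from one layer to the next. A path from $U_0$ to $U_L$ is *complete*. Let $\kappa(H)$ be the sum, over $0\le k<L$, of the number of connected components of the bipartite graph induced on $U_k\cup U_{k+1}$.

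**Lemma A.1.** *Suppose that every vertex outside $U_0$ has an entering arc and every vertex outside $U_L$ has a leaving arc. Then the vertex-incidence vectors of the complete paths span a space of dimension $|U|-\kappa(H)$.*

**Proof.** Let $X$ be the space of pairs of functions $p,q:U\to\mathbb R$ such that
$$q=0\text{ on }U_0,\qquad p=0\text{ on }U_L,\qquad p(u)=q(v)\text{ for every arc }uv.$$
Such a pair amounts to a choice of one number for each component counted by $\kappa(H)$, namely the value of $p$ on its tails and of $q$ on its heads. Thus $\dim X=\kappa(H)$.

Given $(p,q)\in X$, put $f=p-q$. The sum of $f$ along a path from $U_0$ to $u$ telescopes to $p(u)$. So $f$ determines $(p,q)$, and $f$ sums to zero on every complete path.

Conversely, suppose that $f$ sums to zero on every complete path. All paths from $U_0$ to $u$ have the same sum, because one continuation completes them all. Call this sum $p(u)$ and put $q=p-f$. Then $(p,q)\in X$.

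The orthogonal complement of the span is therefore isomorphic to $X$. ∎

**Proof of Theorem 3.** Let $H$ have a vertex $(r,\tau)$, called a *copy* of $r$, for each vertex $r$ of $G$ and each $\tau\in T_r$. It has an arc from $(r,\tau)$ to $(r',\tau')$ when $rr'$ is an arc of $G$ and $\tau+l_r\le\tau'$.

The linear substitution $z_{r,\tau}=w_{r,\tau}-w_{r,\tau-1}$, with $w_{r,\underline T_r-1}=0$, is invertible. It maps the schedule vectors onto the vertex-incidence vectors of the complete paths of $H$. The windows are trimmed, so Lemma A.1 applies. Since $Q$ contains the origin,
$$\dim Q=|U|-\kappa(H).$$

*The face.* Call a copy $(r,\tau)$ of $r\in B$ *early* if $\tau+l_r\le t$, and a copy $(r',\tau')$ of $r'\in B'$ *early* if $\tau'\le t$. The other copies of island vertices are *late*. No arc leads from a late copy to an early one.

If a schedule avoids the island, both sides of (5) vanish. Otherwise it uses exactly one arc between copies of island vertices. The right side of (5) then indicates that the tail is early, and the left side that the head is early. So (5) is valid, and it is strict exactly when the schedule uses an arc from an early copy to a late one.

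Delete all such arcs to obtain $H'$. In the variables $\mathbf z$, the face $F$ defined by (5) is the hull of the origin and the incidence vectors of the complete paths of $H'$.

*The components.* Fix a component $K$ of the island, and let $r$ and $r'$ range over its vertices in $B$ and $B'$ respectively. By (7), the early copies $(r,t-l_r)$ and $(r',t)$ exist. In $H'$ they induce a graph isomorphic to $K$, which is connected. The same holds for the late copies $(r,t+1-l_r)$ and $(r',t+1)$. Every copy of a vertex of $K$ is joined in $H'$ to one of these two graphs:

- An early copy of $r$ has an arc to $(r',t)$ for any successor $r'$ of $r$.
- An early copy of $r'$ has an entering arc in $H$. Its tail is early, so the arc survives and the first case applies to the tail.
- A late copy of $r'$ has an arc from $(r,t+1-l_r)$ for any predecessor $r$ of $r'$.
- A late copy of $r$ has a leaving arc in $H$. Its head is late, so the arc survives and the third case applies to the head.

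This list also shows that $H'$ satisfies the hypothesis of Lemma A.1.

Within $U_k\cup U_{k+1}$, the copies of the vertices of $K$ have no other neighbors, by the definition of an island. They form exactly two components in $H'$, one early and one late. They form one component in $H$, which contains the arc from $(r,t-l_r)$ to $(r',t+1)$ for any arc $rr'$ of $K$.

All components outside the island are unchanged. Hence $\kappa(H')=\kappa(H)+c$, and
$$\dim F=|U|-\kappa(H')=\dim Q-c.\qquad∎$$

## References

Balas, E., & Pulleyblank, W. R. (1983). The perfectly matchable subgraph polytope of a bipartite graph. *Networks, 13*, 495–516.

Bertsimas, D., & Gupta, S. (2011). A proposal for network air traffic flow management incorporating fairness and airline collaboration. Manuscript, Massachusetts Institute of Technology.

Bertsimas, D., Gupta, S., & Lulli, G. (2014). Dynamic resource allocation: A flexible and tractable modeling framework. *European Journal of Operational Research, 236*, 14–26.

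Bertsimas, D., Lulli, G., & Odoni, A. (2011). An integer optimization approach to large-scale air traffic flow management. *Operations Research, 59*, 211–227.

Bertsimas, D., Teo, C., & Vohra, R. (1999). On dependent randomized rounding algorithms. *Operations Research Letters, 24*, 105–114.

Choquet, G. (1954). Theory of capacities. *Annales de l'Institut Fourier, 5*, 131–295.

Hoffman, A. J., & Kruskal, J. B. (1956). Integral boundary points of convex polyhedra. In *Linear inequalities and related systems* (pp. 223–246). Princeton University Press.

Kadison, R. V. (1951). Isometries of operator algebras. *Annals of Mathematics, 54*, 325–338.

Lam, T., & Postnikov, A. (2007). Alcoved polytopes, I. *Discrete & Computational Geometry, 38*, 453–478.

Möhring, R. H., Schulz, A. S., Stork, F., & Uetz, M. (2001). On project scheduling with irregular starting time costs. *Operations Research Letters, 28*, 149–154.

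Odagiri, S. (2021). Faces of maximal chain polytopes. arXiv:2108.11721.

Stanley, R. P. (1986). Two poset polytopes. *Discrete & Computational Geometry, 1*, 9–23.

Vande Vate, J. H. (1989). The path set polytope of an acyclic, directed graph with an application to machine sequencing. *Networks, 19*, 607–614.

Yang, F., & Yang, K. H. (2025). Multidimensional monotonicity and economic applications. arXiv:2502.18876.
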